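# Theoretical limits and exact gains for lifted samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting turns a Metropolis–Hastings algorithm into a non-reversible one that follows a direction for many iterations. Gagnon and Maire (2024b) showed that this can essentially at most double the asymptotic variances. How much it can reduce them has been understood mainly for effectively one-dimensional targets, such as the mean-field Ising model, where the gain is a square root. We answer the question for finite-range spin systems on $\mathbb{Z}^d$, with single-site proposals and directions induced by local partial orders. Up to the cost of one sweep, lifting divides asymptotic variances by at most a constant independent of the system size. This holds in every dimension, at every temperature, for every observable and for any number of direction variables. In particular, such liftings cannot change a dynamic critical exponent. We then compute the gain to leading order for locally-balanced proposals, one direction variable and rapidly relaxing targets. The lifted sampler is equivalent to the Metropolis–Hastings algorithm with one explicit control variate. For binary spins ordered by inclusion, it lowers the asymptotic variance of a regular extensive observable by its squared covariance with the magnetisation.

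## 1 Introduction

The *lifting* technique in Markov chain Monte Carlo attaches a direction $\nu\in\{-1,+1\}$ to the state of a Metropolis–Hastings (MH) algorithm, in order to suppress backtracking (Chen et al., 1999; Diaconis et al., 2000). Its standard high-dimensional application is to a system of $n$ spins $x_i\in\{-1,+1\}$. The MH algorithm proposes to flip any one spin. The lifted sampler proposes only flips that move the magnetisation $M(x)=\sum_i x_i$ in the direction $\nu$, and it reverses $\nu$ upon a rejection. With the locally-balanced proposals of Zanella (2020), reversals have frequency $O(n^{-1/2})$, so the motion becomes more persistent as the system grows.

Samplers of this type were introduced by Turitsyn et al. (2011) as a remedy for critical slowing down. For the critical mean-field Ising model, they reduce the time scale of $M$ from $n^{3/2}$ to $n^{3/4}$ iterations (Bierkens and Roberts, 2017). Informed versions were developed by Power and Goldman (2019) and Gagnon and Maire (2024a). On lattices the evidence is mixed. Sakai and Hukushima (2013) found an acceleration of the magnetisation in dimension one, and Gagnon and Maire (2024b) observed a better scaling with the system size in dimension two. The simulations of Fernandes and Weigel (2011) on the square lattice did not reproduce the mean-field improvement, and Elçi et al. (2018) found a similar contrast for a lifted worm algorithm. Vucelja (2016) states as an open question whether and when lifting reduces the convergence time.

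The general theory leaves a wide gap. Building on Andrieu and Livingstone (2021), Gagnon and Maire (2024b) proved that the asymptotic variances satisfy
$$
\mathrm{var}(f,P_{\rm Lifted})\le 2\,\mathrm{var}(f,P_{\rm MH})+\mathbb{V}\mathrm{ar}[f].\tag{1}
$$
In the other direction, the known general bounds allow a square-root speed-up (Chen et al., 1999; Apers et al., 2021; Eberle and Lörler, 2024). Frequent rejections are known to restore diffusive behaviour (see, e.g., Barboni et al., 2026), but this does not cover samplers whose rejection rate vanishes.

Our main contribution is a converse to (1). For finite-range spin systems and directions induced by local partial orders, we prove that
$$
\mathrm{var}(f,P_{\rm MH})\le C\big(\mathrm{var}(f,P_{\rm Lifted})+n\,\mathbb{V}\mathrm{ar}[f]\big)
$$
for all $f$, with $C$ independent of $n$ (Theorem 1). No mixing, monotonicity or translation invariance is assumed, so critical and disordered systems are included. The sites may also be split into arbitrary groups, each with its own direction. Our second contribution is to identify what lifting does achieve: for rapidly relaxing targets, it acts as a single control variate (Theorem 2). We also show that, for the Ising magnetisation in dimension $d\ge2$, the additive term above can be dropped (Theorem 3). To our knowledge, these are the first results that bound the gain by a constant, or compute it, for such samplers on interacting lattice systems in dimension $d\geq 2$.

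The difficulty is that one direction variable drives all the spins at once. The lifted dynamics is therefore not local, and a direct comparison of its drift with the MH Dirichlet form loses a power of $n$. For diffusions with a very large drift, the limiting performance is determined by the functions that the drift leaves invariant (Franke et al., 2010; Duncan et al., 2016). Here only the constants are invariant. We show that any function can nevertheless be made *almost* invariant while multiplying its Dirichlet form by at most a constant. The reason is that a partial order forces the commutator of the drift and its adjoint to be positive, up to a controlled error. The use of such a commutator is in the spirit of Hörmander (1965) and Bakry and Émery (1985).

The rest of the article is organized as follows. In Section 2, we define the algorithms and present the converse comparison. In Section 3, we compute the gain and study two examples. Section 4 concludes, and the technical proofs are in Appendix A.

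## 2 MH and lifted algorithms for spin systems: Definitions and a converse comparison

We define the MH algorithm in Section 2.1 and its lifted versions in Section 2.2. Section 2.3 introduces the operators that connect them, and Section 2.4 contains the comparison.

### 2.1 MH algorithm

Let $V$ be a set of $n$ sites of a torus $(\mathbb{Z}/L\mathbb{Z})^d$, equipped with the sup-distance. This covers all finite subsets of $\mathbb{Z}^d$. The state-space is $\mathcal{X}=(\mathbb{Z}/q\mathbb{Z})^V$ with $q\ge2$, and the target $\pi$ is positive. For $W\subset V$, we write $x\sim_W y$ if $x$ and $y$ differ at exactly one site and that site is in $W$. We identify a site $i$ with $\{i\}$.

Fix an integer $R\ge1$ and a number $A\ge1$. A function of neighbouring pairs is *local* if its value at $x\sim_i y$ depends only on $i$ and on the spins of $x$ and $y$ within distance $R$ of $i$. Proposals are specified by weights $w(x,y)$.

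**Assumption 1.** The functions $\pi(y)/\pi(x)$ and $w(x,y)$ are local and take values in $[1/A,A]$.

This holds for all Gibbs distributions with bounded finite-range interactions and arbitrary boundary conditions, with uniform or locally-balanced weights. Throughout, $c$ and $C$ are positive constants that depend only on $d,q,R,A$ and may change from line to line.

Let $\mathcal{P}$ be a partition of $V$ into *groups*. The MH algorithm selects $U\in\mathcal{P}$ with probability $|U|/n$. It proposes $y\sim_U x$ with probability $w(x,y)/Z_U(x)$, where $Z_U(x)=\sum_{y\sim_U x}w(x,y)$, and applies the usual acceptance rule. Thus, for $x\sim_U y$,
$$
\pi(x)P_{\rm MH}(x,y)=\frac{|U|}{n}F_{\rm MH}(x,y),\qquad F_{\rm MH}(x,y):=\frac{\pi(x)w(x,y)}{Z_U(x)}\wedge\frac{\pi(y)w(y,x)}{Z_U(y)}.
$$

### 2.2 Lifted samplers

Each neighbouring pair is given a sign $\sigma(x,y)=-\sigma(y,x)\in\{-1,+1\}$, and each group a direction $\nu_U$.

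**Assumption 2.** The function $\sigma$ is local. For each $\nu\in\{-1,+1\}^{\mathcal{P}}$, draw an arrow $x\to y$ whenever $x\sim_U y$ and $\sigma(x,y)=\nu_U$. The resulting graph has no directed cycle.

When $\mathcal{P}=\{V\}$, the second condition says that the directions come from a partial order. An example is ordering by energy and breaking ties by magnetisation. If the spin values are totally ordered and $\sigma$ records whether the changed spin increases, Assumption 2 holds for every $\mathcal{P}$. For binary spins this is the *inclusion order*.

Let $Z_{U,\pm}(x)$ be the sum of $w(x,y)$ over $y\sim_U x$ with $\sigma(x,y)=\pm1$. For $x\sim_U y$, define
$$
\mu(x,y):=\frac{\pi(x)w(x,y)}{Z_{U,\sigma(x,y)}(x)},\qquad F(x,y):=\mu(x,y)\wedge\mu(y,x).
$$
From $(x,\nu)$, the lifted sampler $P_{\rm Lifted}$ selects $U$ with probability $|U|/n$. It proposes $y\sim_U x$ with $\sigma(x,y)=\nu_U$, with probability proportional to $w(x,y)$, and moves to $(y,\nu)$ with probability $F(x,y)/\mu(x,y)$. If the proposal is rejected, or if no such $y$ exists, it reverses $\nu_U$. For $\mathcal{P}=\{V\}$ this is the sampler of Gagnon and Maire (2024b, Section 3.1). General $\mathcal{P}$ gives mixtures of the kind they discuss in their conclusion.

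Given $U$, the reversal probabilities are
$$
\rho_{U,\pm}(x):=1-\sum_{y\sim_U x:\ \sigma(x,y)=\pm1}\frac{F(x,y)}{\pi(x)},\qquad \rho_U:=\rho_{U,+}+\rho_{U,-}.
$$
Since $F$ is symmetric, the product of $\pi$ and the uniform distribution is invariant. The transition graph is connected when orientations are ignored, so the chain is irreducible. We also have
$$
c\,\pi(x)\le |U|F_{\rm MH}(x,y)\le |U|F(x,y)\le C\,\pi(x),\qquad x\sim_U y.\tag{2}
$$
For the last inequality, note that $Z_{U,+}(x)+Z_{U,-}(y)\ge\max\{2/A,\ |U|/A-C\}$ when $\sigma(x,y)=1$.

### 2.3 Auxiliary operators

Inner products and norms are those of $L^2(\pi)$, and $\mathbb{E}_W$ is the conditional expectation given the spins outside $W$. A *move* is an element $a\in\mathcal{X}$ with exactly one non-zero coordinate. We write $a\in W$ if that coordinate is in $W$, and set $\nabla_ag(x):=g(x+a)-g(x)$. Let
$$
m(x,y):=\sqrt{\pi(x)w(x,y)\pi(y)w(y,x)},\qquad r_a(x):=\frac{m(x,x+a)}{\pi(x)},\qquad b_a(x):=\sigma(x,x+a)\,r_a(x).
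$$
The functions $r_a$ and $b_a$ are local, and $c\le r_a\le C$. Define
$$
H_W:=-\sum_{a\in W}r_a\nabla_a,\qquad B_W:=\sum_{a\in W}b_a\nabla_a,\qquad D_W:=-2\sum_{a\in W}b_a.
$$
Here $-H_W$ is a reversible generator, $B_W$ is the drift created by lifting, and $D_W$ plays the role of its divergence. We omit the subscript when $W=V$.

Let $\mathsf{E}(W)$ be the set of pairs $x\sim_W y$ with $\sigma(x,y)=1$. In sums over $\mathsf{E}(W)$, we write $\mathrm{d}g=g(y)-g(x)$. Then
$$
\mathcal{E}_W(g):=\langle g,H_Wg\rangle=\sum_{\mathsf{E}(W)}m\,(\mathrm{d}g)^2,\qquad \langle\psi,B_Wg\rangle=\sum_{\mathsf{E}(W)}m\,\mathrm{d}g\,\big(\psi(x)+\psi(y)\big).
$$
Collecting the coefficient of $g(x)$ in the last sum gives
$$
B_W^*=D_W-B_W.\tag{3}
$$
Finally, let
$$
\mathcal{B}(g):=\sum_{U\in\mathcal{P}}\|B_Ug\|^2.
$$

The first lemma says that the divergence of a partial order is never degenerate.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. Let $\Lambda\subset V$, and let $(t_i)_{i\in\Lambda}$ be real numbers that are constant on each $\Lambda\cap U$, $U\in\mathcal{P}$. For every configuration outside $\Lambda$,*
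$$
\mathbb{E}_\Lambda\Big[\Big(\sum_{i\in\Lambda}t_iD_i\Big)^2\Big]\ge c\sum_{i\in\Lambda}t_i^2.
$$

It yields the following bound on the commutators $[S,T]=ST-TS$.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. For any functions $(v_U)_{U\in\mathcal{P}}$,*
$$
\sum_{U,U'\in\mathcal{P}}\big\langle[B_U,B_{U'}^*]v_{U'},v_U\big\rangle\ge c\sum_U|U|\,\|v_U\|^2-C\sum_U\mathcal{E}(v_U).
$$

In general, $\mathcal{B}(g)$ can be of order $n\,\mathcal{E}(g)$. The central step of the paper is that a small correction of $g$ removes this factor $n$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. For every function $g$ there is a function $\tilde g$ such that*
$$
\|g-\tilde g\|^2+\mathcal{E}(\tilde g)+\mathcal{B}(\tilde g)\le C\,\mathcal{E}(g).
$$

*Sketch of the proof.* We take $\tilde g=(I+\mathcal{G})^{-1}g$, where $\mathcal{G}=\sum_U|U|^{-1/2}B_U^*B_U+\kappa H$ and $\kappa$ is a large constant. Expanding $\|\mathcal{G}\tilde g\|^2$ and using Lemma 2 bounds $\mathcal{B}(\tilde g)$. The weights $|U|^{-1/2}$ make all other commutators harmless, whatever the sizes of the groups. The full proofs of the results of this section are in Appendix A. ∎

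We only consider observables $f$ that depend on $x$ alone. For a stationary chain with kernel $P$, set
$$
\mathrm{var}(f,P):=\lim_{T\to\infty}\frac1T\mathbb{V}\mathrm{ar}\Big[\sum_{k=1}^Tf(X_k)\Big],\qquad \mathcal{V}(f,P):=\frac{\mathrm{var}(f,P)+\mathbb{V}\mathrm{ar}[f]}{2}.
$$
For a finite irreducible chain, periodic or not, and centred $f$, we have $\mathcal{V}(f,P)=\langle f,u\rangle$ where $(I-P)u=f$. The inner product is taken under the invariant distribution. We abbreviate $\mathcal{V}(f,P_{\rm MH})$ and $\mathcal{V}(f,P_{\rm Lifted})$ to $\mathcal{V}_{\rm MH}(f)$ and $\mathcal{V}_{\rm Lifted}(f)$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. For every centred $f$ and every $g$,*
$$
n\,\langle f,g\rangle^2\le C\,\mathcal{V}_{\rm Lifted}(f)\,\big(\mathcal{E}(g)+\mathcal{B}(g)\big).
$$
*Also, (1) holds for every $\mathcal{P}$, that is, $\mathcal{V}_{\rm Lifted}(f)\le2\mathcal{V}_{\rm MH}(f)$.*

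### 2.4 The comparison

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C=C(d,q,R,A)$ such that, for every $f:\mathcal{X}\to\mathbb{R}$,*
$$
\mathrm{var}(f,P_{\rm MH})\le C\big(\mathrm{var}(f,P_{\rm Lifted})+n\,\mathbb{V}\mathrm{ar}[f]\big).
$$

*Proof.* Let $f$ be centred and let $(I-P_{\rm MH})g=f$. By (2),
$$
\mathcal{E}(g)\le Cn\langle g,(I-P_{\rm MH})g\rangle=Cn\,\mathcal{V}_{\rm MH}(f).
$$
Take $\tilde g$ from Proposition 1 and apply Proposition 2 to it:
$$
\mathcal{V}_{\rm MH}(f)=\langle f,\tilde g\rangle+\langle f,g-\tilde g\rangle\le C\Big(\sqrt{\mathcal{V}_{\rm Lifted}(f)/n}+\|f\|\Big)\sqrt{\mathcal{E}(g)}.
$$
Combining the two displays gives
$$
\mathcal{V}_{\rm MH}(f)\le C\big(\mathcal{V}_{\rm Lifted}(f)+n\|f\|^2\big),\tag{4}
$$
which implies the claim. ∎

Let $\tau(P):=\sup_f\mathcal{V}(f,P)/\mathbb{V}\mathrm{ar}[f]$ be the worst-case autocorrelation time. For $P_{\rm MH}$, it is the inverse spectral gap.

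**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. Then*
$$
c\,\tau(P_{\rm MH})\le\tau(P_{\rm Lifted})\le2\,\tau(P_{\rm MH}).
$$
*The total-variation mixing time of $(I+P_{\rm Lifted})/2$ is at least $c\,\tau(P_{\rm MH})$.*

*Proof.* The upper bound is (1). In Proposition 2, let $f=g$ be the centred indicator of $\{x_i=0\}$. Then $\|f\|\ge c$ and $\mathcal{E}(g)+\mathcal{B}(g)\le C$, so $\tau(P_{\rm Lifted})\ge cn$. The lower bound now follows from (4).

Suppose that a kernel $P$ has mixing time $t$ at accuracy $1/4$, and let $\Pi$ be its stationary projection. Then $P^{kt}-\Pi$ has norm at most $2^{1-k}$ on $L^\infty$ and at most $2$ on $L^1$, hence at most $2^{1-k/2}$ on $L^2$. Summing the autocovariances gives $\tau(P)\le7t$. Finally, making a chain lazy doubles $\tau$. ∎

We make three remarks. Firstly, if $\tau(P_{\rm MH})=nL^{z+o(1)}$ along a sequence of boxes of side $L$, then $\tau(P_{\rm Lifted})$ has the same exponent $z$. The value of $z$ need not be known. For example, Lubetzky and Sly (2012) show that heat-bath dynamics with rate one per site, for the critical Ising model on an $L\times L$ box, has inverse spectral gap at least $cL^{7/4}$. Every lifted sampler considered here therefore needs at least $cL^{7/4}$ sweeps to mix on that model.

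Secondly, the lower bounds do not depend on the reversal rule. Turitsyn et al. (2011) split a reversible kernel, which corresponds to $F=\theta m/|U|$ for a constant $\theta$. They use the smallest reversal probabilities allowed by the invariance condition
$$
\sum_{y\sim_U x}\sigma(x,y)\frac{F(x,y)}{\pi(x)}=\rho_{U,-}(x)-\rho_{U,+}(x),\tag{5}
$$
and the chain holds with the remaining probability. For this $F$ and any rule satisfying (5), our proofs of the lower bounds apply, with constants also depending on $\theta$. In Lemma 3 below, the error $e$ then vanishes, and (5) gives $\rho_U\ge c$ at a sink.

Thirdly, we have not optimised $C$, and our bound grows quickly with $R$ and $A$. Theorem 1 is compatible with constant-factor gains that matter in practice, and with the mean-field speed-up, for which the range is unbounded. Section 3.2 shows that the factor $n$ in the additive term cannot be replaced by $o(n)$.

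## 3 The exact gain: The case of locally-balanced proposals

In this section, $\mathcal{P}=\{V\}$ and the weights are *locally balanced*, meaning that $\pi(x)w(x,y)=\pi(y)w(y,x)$. Then $r_a(x)=w(x,x+a)$ and
$$
D=2(Z_--Z_+).
$$
Thus $D$ is the imbalance between the two directional neighbourhoods. It has mean zero by (3), and it can be read off the weights that the MH algorithm already computes.

### 3.1 Lifting as a control variate

We measure the regularity of an observable by
$$
[f]:=\max_a\Big(\|\nabla_af\|_\infty+\sum_{a'}\|\nabla_a\nabla_{a'}f\|_\infty\Big).
$$
Sums over sites of bounded local terms, such as the magnetisation and the energy, have $[f]=O(1)$.

We assume that $\tau(P_{\rm MH})\le An$. This holds under Dobrushin's condition, and for the ferromagnetic Ising model above the critical temperature (Bauerschmidt and Dagallier, 2024). An observable with $[f]=O(1)$ and variance of order $n$ then has an MH asymptotic variance of order $n^2$.

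**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal{P}=\{V\}$, that $w$ is locally balanced and that $\tau(P_{\rm MH})\le An$. There is $\delta=\delta(d,q,R,A)>0$ such that, for every $f$,*
$$
\Big|\mathrm{var}(f,P_{\rm Lifted})-\min_{t\in\mathbb{R}}\mathrm{var}(f-tD,P_{\rm MH})\Big|\le C[f]^2n^{2-\delta}.
$$
*For spins in $\{-1,+1\}$ and the inclusion order,*
$$
\mathrm{var}(f,P_{\rm Lifted})=\mathrm{var}(f,P_{\rm MH})-\mathbb{C}\mathrm{ov}[f,M]^2+O\big([f]^2n^{2-\delta}\big).\tag{6}
$$

The proof is in Appendix A. To leading order, the whole benefit of lifting can thus be obtained by subtracting a multiple of $D$ from the output of the MH algorithm. For the inclusion order we have $D=HM$, a control variate of the type introduced by Assaraf and Caffarel (1999). By (6), lifting lowers the asymptotic variance of the standardized magnetisation by $\mathbb{V}\mathrm{ar}[M]$, to leading order. It gives no leading-order gain for observables uncorrelated with $M$.

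### 3.2 Example 1: Independent spins and the choice of directions

Let $\pi$ be uniform on $\{-1,+1\}^V$, with $n$ even and $w=1$. For a vector of signs $\epsilon$, let $M_\epsilon=\sum_i\epsilon_ix_i$. This is an eigenfunction of $P_{\rm MH}$, with $\mathrm{var}(M_\epsilon,P_{\rm MH})=n(n-1)$. Orienting the moves by $M_\epsilon$ gives $D=2M_\epsilon$, so $\mathrm{var}(M_\epsilon,P_{\rm Lifted})=o(n^2)$. The additive term in Theorem 1 therefore has the right order.

Gagnon and Maire (2024b) ask whether there is an optimal choice of directions, and whether it improves on MH. In the setting of Theorem 2, *every* local partial order is at least as good as MH to leading order, but there need not be one that is best for all observables. Indeed, take $\epsilon$ and $\epsilon'$ orthogonal. Then $M_\epsilon$ and $M_{\epsilon'}$ are orthogonal for the quadratic form $\mathrm{var}(\cdot,P_{\rm MH})$, so their squared distances to any line through the origin sum to at least $n(n-1)$. Every local partial order thus leaves one of them with asymptotic variance at least $(1/2-o(1))n^2$, although each can be brought to $o(n^2)$ separately.

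### 3.3 Example 2: The Ising model

Consider the nearest-neighbour model
$$
\pi(x)\propto\exp\Big(\sum_i\alpha_ix_i+\lambda\sum_{\langle ij\rangle}x_ix_j\Big),\qquad\lambda>0,\quad|\alpha_i|\le\alpha,
$$
on a box or torus of side $L$. We use the inclusion order and the Barker weights $w(x,y)=\pi(y)/(\pi(x)+\pi(y))$, as in the experiment of Gagnon and Maire (2024b). Then
$$
D=\sum_i(x_i-\tanh h_i),\qquad h_i:=\alpha_i+\lambda\sum_{j:\langle ij\rangle}x_j.\tag{7}
$$
On a cycle with no field, Dobrushin's condition holds and $D=(1-\tanh2\lambda)M$. Theorem 2 then gives an unbounded gain for the magnetisation, in line with the findings of Sakai and Hukushima (2013) for a related sampler. This is special to dimension one.

**Theorem 3.** *In this example, let $d\ge2$. There are $C$ and $L_0$, depending only on $d,\lambda,\alpha$, such that for all $L\ge L_0$,*
$$
\mathrm{var}(M,P_{\rm MH})\le C\,\mathrm{var}(M,P_{\rm Lifted}).
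$$

The proof is in Appendix A. No mixing assumption is needed. The improvement observed in the two-dimensional experiment is therefore an improvement of the constant, and not of the order in $n$.

## 4 Conclusion

For finite-range spin systems, lifting single-site proposals along local partial orders changes the worst-case autocorrelation time by at most a constant factor. This remains true when the sampler keeps its direction for a diverging number of iterations. For rapidly relaxing targets and locally-balanced proposals, one direction variable is worth one control variate. Directions should then be chosen so that $D$ is close to a multiple of the observable of interest.

The assumptions indicate where larger gains may still be found. We do not treat long-range interactions, which are typical of variable selection and of the mixture models of Ascolani and Zanella (2025). Nor do we treat dynamics with a conserved quantity, directions with cycles, or continuous momenta as in Barboni et al. (2026). Whether Theorem 1 extends to the last of these is open.

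## A Proofs

We prove the results in their order of appearance. We use four elementary consequences of Assumption 1 and the locality of $\sigma$.

- **(F1)** The shifts $g\mapsto g(\cdot+a)$ have norm at most $C$, and $\mathcal{E}_W(g)$ is comparable to $\sum_{a\in W}\|\nabla_ag\|^2$. Hence $\|B_Wg\|^2+\|H_Wg\|^2\le C|W|\mathcal{E}_W(g)$ and $\mathcal{E}_W(g)\le C|W|\|g\|^2$.
- **(F2)** The operators $B_i,B_i^*,H_i$ have norm at most $C$. They commute with $B_l,B_l^*,H_l$ when $\mathrm{dist}(i,l)>R$.
- **(F3)** Given the spins outside $W$, every configuration in $W$ has probability at least $(qA)^{-|W|}$. Hence $\|g-\mathbb{E}_Wg\|^2\le C_{|W|}\mathcal{E}_W(g)$, where the constant also depends on $|W|$.
- **(F4)** If $i\in\Lambda$, then $\mathbb{E}_\Lambda[B_ig]=\mathbb{E}_\Lambda[D_ig]$. This is (3), tested against functions of the spins outside $\Lambda$. In particular, $\mathbb{E}_\Lambda D_i=0$.

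### Proof of Lemma 1

Freeze the spins outside $\Lambda$. Let $G=\sum_{i\in\Lambda}t_iD_i$, which is centred by (F4). For $i\in\Lambda$, let $\delta_i$ be the maximum of $|\nabla_aG|$ over moves $a$ at $i$ and configurations in $\Lambda$. We show that
$$
\mathbb{E}_\Lambda[G^2]\ge c\sum_i\delta_i^2\qquad\text{and}\qquad\sum_i\delta_i^2\ge c\sum_it_i^2.
$$

Let $I\subset\Lambda$ have pairwise distances greater than $2R$. Given the spins outside $I$, those in $I$ are independent, and $G$ is a sum of functions that each involve at most one of them. The conditional variance of $G$ is thus a sum over $i\in I$ of single-site variances. The term of $i$ is at least $c\delta_i^2$ when the other spins within distance $2R$ of $i$ agree with a configuration attaining $\delta_i$. By (F3), this event has probability at least $c$. Hence $\mathbb{E}_\Lambda[G^2]\ge c\sum_{i\in I}\delta_i^2$. Since $\Lambda$ is a union of at most $(4R+1)^d$ such sets, the first inequality follows.

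For the second, choose $\nu$ so that $t_i=\nu_U|t_i|$ for $i\in\Lambda\cap U$. Fix $i\in\Lambda$. Let $W_k$ be the set of sites of $\Lambda$ within distance $kR$ of $i$, and put
$$
S_k:=\sum_{l\in W_k}|t_l|,\qquad\Delta_k(i):=\sum_{l\in W_k}\delta_l.
$$
Freeze the spins outside $W_k$. By Assumption 2, the graph on the remaining configurations has a sink $x^+$ and a source $x^-$. For $l\in W_k$,
$$
t_lD_l(x^+)=2|t_l|\sum_{a\in\{l\}}r_a(x^+)\ge c|t_l|,\qquad t_lD_l(x^-)\le0.
$$
For $l\in\Lambda\setminus W_{k+1}$, we have $D_l(x^+)=D_l(x^-)$. Passing from $x^-$ to $x^+$ one site at a time, we get
$$
\Delta_k(i)\ge G(x^+)-G(x^-)\ge cS_k-C(S_{k+1}-S_k).
$$
Thus $S_k\le\gamma S_{k+1}+C\Delta_k(i)$ for a constant $\gamma<1$. The sequence $S_k$ is bounded, so iteration gives
$$
|t_i|=S_0\le C\sum_{k\ge0}\gamma^k\Delta_k(i).
$$
The $\ell^2(\Lambda)$ norm of $\Delta_k$ is at most $(2kR+1)^d$ times that of $(\delta_l)$. Summing over $k$ proves the second inequality. (For a related passage from $\ell^1$ to $\ell^2$ bounds, see Aldroubi et al., 2008.) ∎

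### Proof of Lemma 2

Write $t_i=v_U$ for $i\in U$, and $K_{il}=[B_i,B_l^*]$. The left-hand side is $\sum_{i,l}\langle K_{il}t_l,t_i\rangle$. By (F2), $\|K_{il}\|\le C$, and $K_{il}=0$ when $\mathrm{dist}(i,l)>R$.

Let $\Lambda\subset V$ and $\bar t_i=\mathbb{E}_\Lambda t_i$. For $i,l\in\Lambda$, we have $K_{il}\bar t_l=\bar t_l\,B_iD_l$. By (F4) and Lemma 1,
$$
\sum_{i,l\in\Lambda}\langle K_{il}\bar t_l,\bar t_i\rangle=\mathbb{E}\Big[\Big(\sum_{i\in\Lambda}\bar t_iD_i\Big)^2\Big]\ge c_1\sum_{i\in\Lambda}\|\bar t_i\|^2.
$$
The bilinear form on the left is bounded on $L^2(\pi)^\Lambda$, uniformly in $\Lambda$. Young's inequality and $\|t_i\|^2=\|\bar t_i\|^2+\|t_i-\bar t_i\|^2$ therefore give
$$
\sum_{i,l\in\Lambda}\langle K_{il}t_l,t_i\rangle\ge\frac{c_1}2\sum_{i\in\Lambda}\|t_i\|^2-C\sum_{i\in\Lambda}\|t_i-\bar t_i\|^2.\tag{8}
$$

Let $\ell$ be a large integer. Cut the torus into boxes with sides between $\ell$ and $2\ell$, or keep it as one box if $L<\ell$. Intersecting with $V$ gives blocks $\Lambda$. Call a site *exposed* if it is within distance $R$ of another block. After a uniformly random translation of the boxes, each site is exposed with probability at most $2dR/\ell$. Some translation thus satisfies
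$$
\sum_{i\text{ exposed}}\|t_i\|^2\le\frac{2dR}{\ell}\sum_i\|t_i\|^2.
$$
Pairs $(i,l)$ in different blocks then contribute at most $(C/\ell)\sum_i\|t_i\|^2$ in absolute value. Fix $\ell$ so that $C/\ell\le c_1/4$.

The blocks now have bounded size, so (F3) gives
$$
\sum_\Lambda\sum_{i\in\Lambda}\|t_i-\mathbb{E}_\Lambda t_i\|^2\le C\sum_\Lambda\sum_U\mathcal{E}_\Lambda(v_U)=C\sum_U\mathcal{E}(v_U).
$$
Summing (8) over the blocks and using $\sum_i\|t_i\|^2=\sum_U|U|\|v_U\|^2$ completes the proof. ∎

### Proof of Proposition 1

Let $\mathcal{N}=\sum_U|U|^{-1/2}B_U^*B_U$ and $\mathcal{G}=\mathcal{N}+\kappa H$. We first show that, for a suitable constant $\kappa\ge1$ and every $g$,
$$
\mathcal{B}(g)\le C\big(\|\mathcal{G}g\|^2+\mathcal{E}(g)\big).\tag{9}
$$

Put $v_U=|U|^{-1/2}B_Ug$, so that $\mathcal{N}g=\sum_UB_U^*v_U$. Then
$$
\|\mathcal{N}g\|^2=\sum_{U,U'}\big\langle[B_U,B_{U'}^*]v_{U'},v_U\big\rangle+\sum_{U,U'}\frac{\langle B_UB_{U'}g,\,B_{U'}B_Ug\rangle}{\sqrt{|U||U'|}}.
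$$
Since $\langle\phi,\phi'\rangle\ge-\|\phi-\phi'\|^2/4$, each numerator in the second sum is at least $-\|[B_U,B_{U'}]g\|^2/4$. This commutator is a sum of at most $C\min\{|U|,|U'|\}$ non-zero terms $[B_i,B_l]$. By (F1) and (F2), each satisfies $\|[B_i,B_l]g\|^2\le C(\mathcal{E}_i(g)+\mathcal{E}_l(g))$. By Cauchy–Schwarz, the second sum is at least $-C\mathcal{E}(g)$. Lemma 2 then gives
$$
\|\mathcal{N}g\|^2\ge c\,\mathcal{B}(g)-C_0\sum_U\mathcal{E}(v_U)-C\mathcal{E}(g).
$$

Similarly, $[B_U,H]$ is a sum of at most $C|U|$ non-zero terms $[B_i,H_l]$, so $\sum_U|U|^{-1}\|[B_U,H]g\|^2\le C\mathcal{E}(g)$. Therefore
$$
\begin{aligned}
\langle\mathcal{N}g,Hg\rangle&=\sum_U|U|^{1/2}\mathcal{E}(v_U)+\sum_U|U|^{-1/2}\langle B_Ug,[B_U,H]g\rangle\\
&\ge\sum_U\mathcal{E}(v_U)-C\sqrt{\mathcal{B}(g)\mathcal{E}(g)}.
\end{aligned}
$$
Take $\kappa=\max\{1,C_0/2\}$. Then
$$
\|\mathcal{G}g\|^2\ge\|\mathcal{N}g\|^2+2\kappa\langle\mathcal{N}g,Hg\rangle\ge c\,\mathcal{B}(g)-C\sqrt{\mathcal{B}(g)\mathcal{E}(g)}-C\mathcal{E}(g),
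$$
which implies (9).

The operator $\mathcal{G}$ is self-adjoint and non-negative. Let $\tilde g=(I+\mathcal{G})^{-1}g$ and $h=g-\tilde g=\mathcal{G}\tilde g$. Using $\sum_U|U|^{-1}\|B_Ug\|^2\le C\mathcal{E}(g)$, we obtain
$$
\begin{aligned}
\|h\|^2+\mathcal{E}(\tilde g)&\le\|h\|^2+\langle\mathcal{G}\tilde g,\tilde g\rangle=\langle\mathcal{G}\tilde g,g\rangle\\
&=\sum_U|U|^{-1/2}\langle B_U\tilde g,B_Ug\rangle+\kappa\langle H\tilde g,g\rangle\\
&\le C\sqrt{\mathcal{E}(g)}\,\sqrt{\mathcal{B}(\tilde g)+\mathcal{E}(\tilde g)}.
\end{aligned}
$$
By (9), $\mathcal{B}(\tilde g)\le C(\|h\|^2+\mathcal{E}(\tilde g))$. Hence $\|h\|^2+\mathcal{E}(\tilde g)\le C\mathcal{E}(g)$, and the bound on $\mathcal{B}(\tilde g)$ follows. ∎

### Proof of Proposition 2

We first prove a lemma that deals with the normalising constants in $F$, which are not local. For $U\in\mathcal{P}$, define
$$
\Gamma_U(\psi,g):=|U|\sum_{\mathsf{E}(U)}F\,\mathrm{d}g\,\big(\psi(x)+\psi(y)\big),\qquad\|\psi\|_U^2:=\mathcal{E}(\psi)+|U|\langle\rho_U,\psi^2\rangle.
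$$

**Lemma 3.** *Under Assumptions 1 and 2,*
$$
|\Gamma_U(\psi,g)|\le C\|\psi\|_U\Big(\|B_Ug\|+\sqrt{\mathcal{E}_U(g)}\Big).
$$

*Proof. Step 1: comparison with $B_U$.* By (2), there is a constant $C_1$ with $|U|F\le C_1m$. The function $\Theta(s)=\min\{C_1,s^{-1/2}\}$ is Lipschitz on $[0,\infty)$. Set
$$
\theta(x):=\Theta\big(Z_{U,+}(x)Z_{U,-}(x)/|U|^2\big).
$$
Then $c\le\theta\le C$ and $|\nabla_a\theta|\le C/|U|$. Also, $\nabla_a\theta=0$ for all but $C|U|$ moves.

Let $J(x,y)=\mu(x,y)-F(x,y)$ be the rejected flow, so that $\sum_{y\sim_Ux}J(x,y)\le\pi(x)\rho_U(x)$. For $(x,y)\in\mathsf{E}(U)$, let $\theta'=\Theta(Z_{U,+}(x)Z_{U,-}(y)/|U|^2)$, which equals $\theta(x)+O(1/|U|)$. We have
$$
|U|F\le\theta'm\le|U|\sqrt{\mu(x,y)\mu(y,x)}\le|U|\big(F+J(x,y)+J(y,x)\big).
$$
The error $e:=|U|F-\theta(x)m$ thus satisfies
$$
|e|\le e'+Cm/|U|,\qquad e':=\min\big\{Cm,\ |U|(J(x,y)+J(y,x))\big\}.
$$
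Since $(\psi(x)+\psi(y))^2\le8\min\{\psi(x)^2,\psi(y)^2\}+2(\mathrm{d}\psi)^2$ and $e'^2/m\le Ce'$,
$$
\sum_{\mathsf{E}(U)}\frac{e'^2}{m}\big(\psi(x)+\psi(y)\big)^2\le C\|\psi\|_U^2.
$$
Now
$$
\Gamma_U(\psi,g)-\langle\theta\psi,B_Ug\rangle=\sum_{\mathsf{E}(U)}\mathrm{d}g\,\Big(e\,\big(\psi(x)+\psi(y)\big)-m\,\psi(y)\,\mathrm{d}\theta\Big),
$$
and $\sum_{\mathsf{E}(U)}m(\psi(x)^2+\psi(y)^2)\le C|U|\|\psi\|^2$. Cauchy–Schwarz gives
$$
\big|\Gamma_U(\psi,g)-\langle\theta\psi,B_Ug\rangle\big|\le C\sqrt{\mathcal{E}_U(g)}\,\big(\|\psi\|_U+|U|^{-1/2}\|\psi\|\big).\tag{10}
$$
It remains to prove that $\|\psi\|\le C\|\psi\|_U$.

*Step 2: large groups.* Collecting the coefficient of $g(x)$ and using (5), we get $\Gamma_U(\psi,g)=-|U|\langle g,\phi\rangle$, where
$$
\phi(x)=2(\rho_{U,-}-\rho_{U,+})(x)\,\psi(x)+\sum_{y\sim_Ux}\sigma(x,y)\frac{F(x,y)}{\pi(x)}\big(\psi(y)-\psi(x)\big).
$$
By (2) and $(\rho_{U,-}-\rho_{U,+})^2\le\rho_U$, we have $\|\phi\|\le C|U|^{-1/2}\|\psi\|_U$. Together with (10) and (F1), this yields
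$$
\|B_U^*(\theta\psi)\|\le C|U|^{1/2}\|\psi\|_U+C\|\psi\|.
$$
Apply Lemma 2 with $v_U=\theta\psi$ and all other functions zero. Since $\mathcal{E}(\theta\psi)\le C\mathcal{E}(\psi)+C\|\psi\|^2$,
$$
c|U|\|\psi\|^2\le\|B_U^*(\theta\psi)\|^2+C\mathcal{E}(\theta\psi)\le C|U|\|\psi\|_U^2+C\|\psi\|^2.
$$
This proves the claim when $|U|$ exceeds a constant.

*Step 3: small groups.* Suppose that $|U|\le C$, and freeze the spins outside $U$. Assumption 2 provides a configuration with $Z_{U,+}=0$, where $\rho_U\ge1$. Every other configuration is within $|U|$ moves of it, and all have conditional probability at least $c$. Hence
$$
\mathbb{E}_U[\psi^2]\le C\,\mathbb{E}_U\Big[\rho_U\psi^2+\sum_{a\in U}(\nabla_a\psi)^2\Big].
$$
Taking expectations completes the proof. ∎

We now prove Proposition 2. Let $u(x,\nu)$ be the centred solution of $(I-P_{\rm Lifted})u=f$. With $\nu$ uniform, put
$$
p(x):=\mathbb{E}_\nu[u(x,\nu)],\qquad\psi_U(x):=\mathbb{E}_\nu[\nu_Uu(x,\nu)].
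$$
Let $(Y_0,Y_1)$ be one step of the stationary lifted chain. Then
$$
\mathcal{V}_{\rm Lifted}(f)=\langle f,p\rangle=\tfrac12\mathbb{E}\big[(u(Y_1)-u(Y_0))^2\big].
$$
For each $\nu$, a pair in $\mathsf{E}(U)$ is traversed in exactly one direction, with flow $|U|F/n$. The squared change in $u$ at a reversal of $\nu_U$ does not depend on the value of $\nu_U$. Bessel's inequality in $\nu$ therefore gives
$$
n\,\mathcal{V}_{\rm Lifted}(f)\ge\sum_U\frac{|U|}2\sum_{\mathsf{E}(U)}F\Big((\mathrm{d}p)^2+\sum_{U'}(\mathrm{d}\psi_{U'})^2\Big)+\sum_U|U|\langle\rho_U,\psi_U^2\rangle.
$$
Since $F\ge F_{\rm MH}$, this implies $\langle p,(I-P_{\rm MH})p\rangle\le2\mathcal{V}_{\rm Lifted}(f)$. Combined with $\langle f,p\rangle^2\le\mathcal{V}_{\rm MH}(f)\langle p,(I-P_{\rm MH})p\rangle$, it recovers (1). By (2), it also implies
$$
\mathcal{E}(p)+\sum_U\|\psi_U\|_U^2\le Cn\,\mathcal{V}_{\rm Lifted}(f).\tag{11}
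$$

By stationarity, any function $g$ on the lifted space satisfies
$$
\mathbb{E}[g(Y_0)f(Y_0)]=\mathbb{E}\big[(g(Y_1)-g(Y_0))\,u(Y_1)\big].\tag{12}
$$
Let $g$ depend on $x$ only. The conditional mean of $u(x,\nu)$ given $\nu_U=\pm1$ is $p(x)\pm\psi_U(x)$, so (12) becomes
$$
2n\langle f,g\rangle=\sum_U\Big(|U|\sum_{\mathsf{E}(U)}F\,\mathrm{d}g\,\mathrm{d}p+\Gamma_U(\psi_U,g)\Big).\tag{13}
$$
By (2), Lemma 3, Cauchy–Schwarz and (11), the right-hand side is at most $C\sqrt{n\mathcal{V}_{\rm Lifted}(f)}\sqrt{\mathcal{E}(g)+\mathcal{B}(g)}$ in absolute value. ∎

### Proof of Theorem 2

We may assume that $f$ is centred, that $[f]\le1$ and that $n$ is large. By (2), the hypothesis on $\tau(P_{\rm MH})$ gives the Poincaré inequality $\mathbb{V}\mathrm{ar}[g]\le C\mathcal{E}(g)$. Let $g$ be centred with $|\nabla_ag|\le C$ for all $a$. Applying the inequality to $g$ and then to $g^2$ gives
$$
\mathbb{E}[g^2]\le Cn,\qquad\mathbb{E}[g^4]\le Cn^2.\tag{14}
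$$
In particular, $\mathcal{V}_{\rm Lifted}(f)\le2\mathcal{V}_{\rm MH}(f)\le Cn^2$.

Let $z=\mathbb{E}[Z]$ and $Z^*=\max\{Z_+,Z_-\}$, both of order $n$. The bounds (14) apply to $D$ and to $Z_\pm-z/2$. Local balance gives, for all neighbours $x,y$,
$$
\frac{F}{m}=\frac1{Z^*(x)}+O(n^{-2}),\qquad\frac{F_{\rm MH}}{m}=\frac1{Z(x)}+O(n^{-2}).\tag{15}
$$
Hence $\rho=|D|/(2Z^*)+O(1/n)$ and $\rho_+-\rho_-=D/(2Z^*)+O(1/n)$. By (14),
$$
\mathbb{E}[\rho]\le Cn^{-1/2},\qquad\|\rho_+-\rho_--D/z\|\le C/n.\tag{16}
$$

*Step 1: a regular approximation of $H^{-1}f$.* We have
$$
[\nabla_a,H]g=-\sum_{a'}(\nabla_ar_{a'})\,(\nabla_{a'}g)(\cdot+a),
$$
where only moves $a'$ within distance $R$ of $a$ contribute. Also, $[\nabla_a\nabla_{a'},H]=\nabla_a[\nabla_{a'},H]+[\nabla_a,H]\nabla_{a'}$. By the product rule and locality,
$$
\|[\nabla_a,H]g\|_\infty+\sum_{a'}\|[\nabla_a\nabla_{a'},H]g\|_\infty\le C[g].
$$
The semigroup $e^{-tH}$ contracts the sup-norm. Duhamel's formula and Gronwall's lemma thus give $[e^{-tH}f]\le e^{Ct}[f]$.

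Let $g=\int_0^Te^{-tH}f\,\mathrm{d}t$, where $T$ is a small constant times $\log n$. Then $H^{-1}f-g=H^{-1}e^{-TH}f$. By the Poincaré inequality, there is $\delta\in(0,1/12]$ such that
$$
[g]\le Cn^{1/12},\qquad\|g-H^{-1}f\|^2+\mathcal{E}(g-H^{-1}f)\le Cn^{1-2\delta}.\tag{17}
$$

Let $G$ be either $F_{\rm MH}$ or $F/2$. By (14) and (15), $\sum_{\mathsf{E}(V)}m(1-zG/m)^2\le C$. Also, $\langle f,p\rangle=\sum_{\mathsf{E}(V)}m\,\mathrm{d}(H^{-1}f)\,\mathrm{d}p$ for every $p$. So any $g$ satisfying (17) also satisfies
$$
\Big|\langle f,p\rangle-z\sum_{\mathsf{E}(V)}G\,\mathrm{d}g\,\mathrm{d}p\Big|\le Cn^{1/2-\delta}\sqrt{\mathcal{E}(p)}\qquad\text{for all }p.\tag{18}
$$

*Step 2: the MH algorithm.* In (18), take $G=F_{\rm MH}$ and let $p$ solve $(I-P_{\rm MH})p=f$. Then $\mathcal{E}(p)\le Cn^3$, and the sum equals $\langle f,g\rangle$. By (17),
$$
\mathcal{V}_{\rm MH}(f)=z\langle f,H^{-1}f\rangle+O(n^{2-\delta}).
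$$
Since $[D]\le C$, rescaling gives
$$
\mathcal{V}_{\rm MH}(f-tD)=\Phi(t)+O\big((1+t^2)n^{2-\delta}\big),\qquad\Phi(t):=z\langle f-tD,H^{-1}(f-tD)\rangle.
$$
Lemma 1 with $\Lambda=V$ gives $\|D\|^2\ge cn$. The leading coefficient of $\Phi$ is thus at least $z\|D\|^4/\mathcal{E}(D)\ge cn^2$. As $\Phi\ge0$ and $\Phi(0)\le Cn^2$, the minimiser $t_*$ of $\Phi$ is bounded, and
$$
\min_t\mathrm{var}(f-tD,P_{\rm MH})=2\Phi(t_*)+O(n^{2-\delta}).\tag{19}
$$

*Step 3: an improved bound on $\|\psi\|$.* We claim that, for every $\psi$,
$$
\|\psi\|^2\le Cn^{-1/3}\|\psi\|_V^2.\tag{20}
$$
By Lemma 2 and (3), every $v$ satisfies
$$
cn\|v\|^2-C\mathcal{E}(v)\le\|B^*v\|^2-\|Bv\|^2=\|Dv\|^2-2\langle Dv,Bv\rangle.
$$
Let $s=n^{1/3}$. If $v$ vanishes where $|D|>3s$, the right-hand side is at most $9s^2\|v\|^2+Cs\|v\|\sqrt{n\mathcal{E}(v)}$. For such $v$, we get $\|v\|^2\le C(s^2/n)\mathcal{E}(v)$.

Take $v=\chi\psi$, where $\chi$ equals $1$ when $|D|\le2s$, equals $0$ when $|D|\ge3s$, and is linear in $|D|$ in between. Then $|\nabla_a\chi|\le(C/s)\mathbf{1}_{|D|\ge s}$, so
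$$
\mathcal{E}(v)\le C\mathcal{E}(\psi)+Cns^{-2}\|\psi\mathbf{1}_{|D|\ge s}\|^2.
$$
It follows that
$$
\|\psi\|^2\le C(s^2/n)\,\mathcal{E}(\psi)+C\|\psi\mathbf{1}_{|D|\ge s}\|^2.
$$
Since $\rho\ge cs/n$ where $|D|\ge s$, this proves (20).

*Step 4: the lifted sampler.* Let $u=p+\nu\psi$ be as in the proof of Proposition 2. By (11), (20) and the Poincaré inequality,
$$
\|p\|^2+\mathcal{E}(p)\le Cn^3,\qquad\langle\rho,\psi^2\rangle\le Cn^2,\qquad\|\psi\|\le Cn^{4/3}.
$$
Applying (12) to the function $\nu$ gives $\langle\rho_+-\rho_-,p\rangle=\langle\rho,\psi\rangle$. By Cauchy–Schwarz and (16), the right-hand side is $O(n^{3/4})$. Using (16) again,
$$
|\langle D,p\rangle|\le Cn^{7/4}.\tag{21}
$$

Let $f_*=f-t_*D$, so that $\langle D,H^{-1}f_*\rangle=0$. Take $g$ satisfying (17) for $f_*$. Then $|\langle D,g\rangle|\le Cn^{1-\delta}$. By subtracting from $g$ a multiple of $D$ with coefficient $O(n^{-\delta})$, we may assume that $\langle D,g\rangle=0$ while preserving (17).

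Now $\mathbb{E}[Bg]=\langle D,g\rangle=0$ and $|\nabla_aBg|\le C[g]$. The Poincaré inequality gives $\|Bg\|\le C\sqrt n\,[g]$. By (15),
$$
|\Gamma_V(\psi,g)|\le C\|\psi\|\big(\|Bg\|+[g]\big)\le Cn^{4/3+1/2+1/12}=Cn^{23/12}.
$$
Using (21), (18) and (13) in turn,
$$
\begin{aligned}
\mathcal{V}_{\rm Lifted}(f)&=\langle f_*,p\rangle+O(n^{7/4})\\
&=\frac z2\sum_{\mathsf{E}(V)}F\,\mathrm{d}g\,\mathrm{d}p+O(n^{2-\delta})\\
&=z\langle f,g\rangle+O(n^{2-\delta}).
\end{aligned}
$$
Finally, $z\langle f,g\rangle=z\langle f_*,g\rangle=\Phi(t_*)+O(n^{2-\delta})$. With (19) and $\mathbb{V}\mathrm{ar}[f]\le Cn$, this proves the first statement.

For the inclusion order, $\nabla_aM(x)=2\sigma(x,x+a)$. Hence $HM=D$ and $\mathcal{E}(M)=2z$, and
$$
2\Phi(0)-2\Phi(t_*)=\frac{2z\langle f,H^{-1}D\rangle^2}{\langle D,H^{-1}D\rangle}=\frac{2z\,\mathbb{C}\mathrm{ov}[f,M]^2}{\mathcal{E}(M)}=\mathbb{C}\mathrm{ov}[f,M]^2.
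$$
This proves (6). ∎

### Proof of Theorem 3

Constants now depend on $d,\lambda,\alpha$. We first construct a test function showing that $\mathcal{V}_{\rm Lifted}(M)\ge cn^2$.

Let $i$ be a site with $2d$ neighbours, and let $\Lambda_i$ consist of two opposite neighbours of $i$. Given the spins outside $\Lambda_i$, let $g_i$ be the residual of the orthogonal projection of $M$ on $\mathrm{span}\{1,D\}$ under the conditional distribution. Then
$$
\mathbb{E}_{\Lambda_i}[g_i]=\mathbb{E}_{\Lambda_i}[Dg_i]=0,\qquad\langle M,g_i\rangle=\|g_i\|^2.
$$
By (F3), $|g_i|\le C$. The residual is unchanged when constants are added to $M$ or $D$. Thus $g_i$ depends only on the spins in $W_i$, the set of sites within distance $3$ of $i$.

We claim that $\|g_i\|\ge c$. Since $d\ge2$, the site $i$ has at least two other neighbours. With probability at least $c$, they all have the sign of $\alpha_i$ (either sign if $\alpha_i=0$). On this event, the field $h$ at $i$ without the contribution of $\Lambda_i$ satisfies $2\lambda\le|h|\le\alpha+2d\lambda$. For $L\ge5$, the only site adjacent to both sites of $\Lambda_i$ is $i$. By (7), the mixed second difference of $D$ in these two spins has absolute value
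$$
|\tanh(h+2\lambda)-2\tanh h+\tanh(h-2\lambda)|=\frac{2|\tanh h|\,(1-\tanh^2h)\tanh^22\lambda}{1-\tanh^2h\,\tanh^22\lambda}\ge c.
$$
Write $M=t_0+t_1D+g_i$ on the four configurations of $\Lambda_i$. The mixed second difference of $M$ vanishes, so $|t_1|\le C\max|g_i|$. Flipping one spin changes $M$ by $2$, so $2\le C\max|g_i|$. The claim follows from (F3).

Next, $Bg_i=B_{W_i}g_i$, and $D-D_{W_i}$ does not depend on the spins in $\Lambda_i$. By (F4),
$$
\mathbb{E}_{W_i}[Bg_i]=\mathbb{E}_{W_i}[D_{W_i}g_i]=0.
$$
Choose a set $I$ of at least $cn$ such sites, at pairwise distances at least $8$, and let $g=\sum_{i\in I}g_i$. For distinct $i,l\in I$, the function $Bg_l$ does not depend on the spins in $W_i$. The functions $Bg_i$ are therefore orthogonal. Hence $\mathcal{B}(g)+\mathcal{E}(g)\le Cn$, while $\mathbb{C}\mathrm{ov}[M,g]\ge cn$. Proposition 2 gives $\mathcal{V}_{\rm Lifted}(M)\ge cn^2$.

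On the other hand, Cauchy–Schwarz gives
$$
\mathbb{V}\mathrm{ar}[M]^2\le\mathcal{V}_{\rm MH}(M)\,\langle M,(I-P_{\rm MH})M\rangle\le2\mathcal{V}_{\rm MH}(M).
$$
Combining the two bounds,
$$
n\,\mathbb{V}\mathrm{ar}[M]\le C\sqrt{\mathcal{V}_{\rm Lifted}(M)\,\mathcal{V}_{\rm MH}(M)}.\tag{22}
$$
Inserting (22) in (4) yields $\mathcal{V}_{\rm MH}(M)\le C\mathcal{V}_{\rm Lifted}(M)$. By (22) again, $\mathbb{V}\mathrm{ar}[M]\le C\mathcal{V}_{\rm Lifted}(M)/n$. For large $L$, we conclude that
$$
\mathrm{var}(M,P_{\rm Lifted})\ge\mathcal{V}_{\rm Lifted}(M)\ge c\,\mathrm{var}(M,P_{\rm MH}).\qquad\blacksquare
$$
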